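# Semidefinite Max-Cut Relaxations with Few Triangle Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large-scale codes, such as the spectral bundle method with bounds, strengthen the semidefinite relaxation of max-cut on $n$ nodes by only a small multiple of $n$ of its $4\binom n3$ triangle inequalities. We determine how much must be lost in this way. Measure bounds by their excess over the mean weight of a cut. In the worst case over all $n$ and all real edge weights, the best $dn$ triangle inequalities then miss the bound given by all of them by a relative error of $(1+o(1))\sqrt{2/(3d)}$ as $d\to\infty$. Hamming graphs are asymptotically extremal. A direct application of known sparsification theorems needs $3/2$ times as many inequalities. The sharp constant comes from an existence proof. We also show that separating most violated inequalities at exact solutions of a barrier problem reaches relative error $\varepsilon$ with at most $6n/\varepsilon^2+1$ inequalities. Analogous results hold for clique inequalities of any fixed odd size.

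**Key Words.** Semidefinite programming, max-cut, cutting planes, eigenvalue optimization, spectral sparsification.

**MSC 2020.** 90C22, 90C27; Secondary 05C50, 90C06.

## 1 Introduction

The semidefinite relaxation of max-cut [7] becomes considerably stronger when triangle inequalities are added, and exact solvers depend on them [10, 17]. Let $\mathcal S^n$ be the space of symmetric matrices of order $n$ with $\langle A,B\rangle:=\operatorname{tr}AB$, let $e$ be the vector of ones, and put
$$\mathcal E:=\{X\in\mathcal S^n: X\succeq0,\ \operatorname{diag}(X)=e\}.$$
Fix an odd integer $q\ge3$. Let $\mathcal B$ consist of the vectors $b\in\{-1,0,1\}^n$ with exactly $q$ nonzero entries, the first being $+1$. Every cut satisfies the *clique inequalities* $b^TXb\ge1$, $b\in\mathcal B$ [2]. For $q=3$ these are the triangle inequalities. A cost matrix $C\in\mathcal S^n$ and a selection $S\subset\mathcal B$ define the bound
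$$v(C,S):=\max\{\langle C,X\rangle: X\in\mathcal E,\ b^TXb\ge1\ \ \forall b\in S\}.\tag{1.1}$$
For a graph with weighted adjacency matrix $A$ one takes $C=\frac14(\operatorname{Diag}(Ae)-A)$. Then $\operatorname{tr}C$ is the mean weight of a cut.

Helmberg and Kiwiel [9] made (1.1) accessible to the spectral bundle method by attaching a sign constrained variable to each selected inequality. Their test problems have $n=800$ and use $2n$ of the roughly $3.4\cdot10^8$ triangle inequalities. They observe that the effort of their inner iterations depends on the number of active inequalities. This suggests a question that seems not to have been studied: how good can a selection of $dn$ inequalities be, when $d$ does not grow with $n$?

For nondiagonal $C$ we measure a selection by its *relative gap*, and we consider the worst case of the best selection:
$$\gamma(C,S):=\frac{v(C,S)-v(C,\mathcal B)}{v(C,\mathcal B)-\operatorname{tr}C},\qquad \gamma_q(d):=\sup_{n,\,C}\ \min_{|S|\le dn}\gamma(C,S).\tag{1.2}$$
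The denominator is positive, since small off-diagonal perturbations of $I$ are feasible. The ratio is unaffected by changes to the diagonal of $C$, and it makes sense for weights of either sign.

The closest earlier work is on spectral sparsification. Batson, Spielman and Srivastava [3] approximate a sum of positive semidefinite rank one matrices by reweighting $O(n/\varepsilon^2)$ of its terms. De Carli Silva, Harvey and Sato [6] extend this and derive sparse solutions of covering semidefinite programs. The same idea applies to the multipliers of (1.1). With the theorem of Marcus, Spielman and Srivastava [14] it gives $\gamma_q(d)\le 2/((q-1)\sqrt d)$ for integer $d$ (see §2), which we regard as the state of the art. Recent work on the size of such relaxations concerns compact representations of the inequalities [4] or linear substitutes for the semidefinite constraint [8].

We prove that, for fixed $q$ and $d\to\infty$,
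$$\gamma_q(d)=\frac{2+o(1)}{\sqrt{q(q-1)d}}.\tag{1.3}$$
So for small $\varepsilon$, about $\frac23\varepsilon^{-2}$ triangle inequalities per node always suffice for a relative gap of $\varepsilon$, and the constant $\frac23$ is best possible. With $dn$ cliques, an average node has $D=q(q-1)d$ neighbours, counted with multiplicity. Thus (1.3) is asymptotically the normalized Ramanujan bound $2\sqrt{D-1}/D$.

The general theorem [14] loses a factor $q/(q-1)$ in the number of inequalities, which is analogous to the factor two in the title of [3]. We remove this factor by exploiting the fixed diagonal of $X$. Our estimate is one-sided and permits a diagonal correction, so it does not improve [3] for two-sided sparsifiers.

The upper bound minimizes a potential modelled on Lehner's formula [13] for the spectral edge of a free operator. Free models have been used for matrix concentration and its derandomization [1, 20], and rounding along directions of small curvature is familiar from discrepancy theory [12, 16]. We claim no novelty for these devices. The additional step here is to split each inequality into *parts* whose fluctuations can be cancelled. The lower bound is of Alon–Boppana type [15]. Like [5, 19], it uses square roots of random walk weights, but here every selected inequality must be satisfied individually.

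The limitations should be stated at the outset. Formula (1.3) is asymptotic and says nothing about $d=2$. Its extremal graphs are exponentially large in $d$, although we also prove a lower bound of the same order for $d$ up to a constant multiple of $n$. Our algorithm attains the optimal order but not the optimal constant, and we report no experiments.

In §2 the problem is reduced to thinning a vector of multipliers. The upper bound is proved in §3 and the lower bounds in §4. Section 5 analyses a cutting plane algorithm. An appendix collects the notation.

## 2 Sparse multipliers for the eigenvalue problem

The support function of $\mathcal E$ is
$$\sigma(H):=\max_{X\in\mathcal E}\langle H,X\rangle=\min_{z\in\mathbb R^n}\ n\lambda_{\max}(H-\operatorname{Diag}(z))+e^Tz .$$
It is sublinear, it is monotone in the semidefinite order, and $\sigma(H)\ge\operatorname{tr}H$. For $y\in\mathbb R^{\mathcal B}$ let
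$$G(y):=\sum_b y_b\,bb^T,\qquad f(y):=\sigma(C+G(y))-e^Ty,\qquad \ell(y):=\sigma(G(y))-e^Ty .$$
Up to the sign of $y$, the function $f$ is the objective of [9, §6], minimized over its free variables. Since $I$ satisfies all clique inequalities strictly, Lagrangian duality gives
$$v(C,S)=\min\{f(y):y\ge0,\ \operatorname{supp}y\subset S\}.\tag{2.1}$$
The properties of $\sigma$ show that $\ell$ is sublinear and that
$$f(y)\ge\operatorname{tr}C+(q-1)e^Ty,\qquad f(y')\le f(y)+\ell(y'-y).\tag{2.2}$$
Thus $\ell(y'-y)$ bounds the cost of replacing $y$ by $y'$, whatever $C$ may be.

**Lemma 2.1** *Let $\varepsilon\ge0$. Suppose that for every $y\ge0$ with $e^Ty=1$ there is $y'\ge0$ with $\operatorname{supp}y'\subset\operatorname{supp}y$, $|\operatorname{supp}y'|\le m$ and $\ell(y'-y)\le\varepsilon$. Then for all $C$ and $T\subset\mathcal B$ there is $S\subset T$ with $|S|\le m$ and*
$$v(C,S)-v(C,T)\le\frac{\varepsilon}{q-1}\,[v(C,T)-\operatorname{tr}C].$$

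**Proof.** Let $y$ attain (2.1) for $T$. If $y=0$, take $S=\emptyset$. Otherwise scaling gives $y'$ with $\ell(y'-y)\le\varepsilon e^Ty$. Take $S=\operatorname{supp}y'$ and apply (2.1) and (2.2). □

We use the following result [14, Thm 1.4]. If $u_1,\dots,u_M$ are independent, finitely supported random vectors with $\sum_t\mathbb E\,u_tu_t^T=I$ and $\mathbb E\|u_t\|^2\le\epsilon$ for all $t$, then $\sum_tu_tu_t^T\preceq(1+\sqrt\epsilon)^2I$ with positive probability. Below, $e_b$ denotes a unit vector of $\mathbb R^{\mathcal B}$.

**Lemma 2.2** *Let $y\ge0$, $e^Ty=1$, and let $M\ge1$ be an integer. There are $b_1,\dots,b_M\in\operatorname{supp}y$, not necessarily distinct, such that $y':=(\sqrt M+\sqrt n)^{-2}\sum_te_{b_t}$ satisfies $\ell(y'-y)\le2\sqrt{n/M}$.*

**Proof.** Draw the $b_t$ independently from the distribution $y$. In the range of $G(y)$, apply the quoted theorem to $u_t=M^{-1/2}G(y)^{-1/2}b_t$ with $\epsilon=n/M$. For some outcome $G(y')\preceq G(y)$, and then
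$$\ell(y'-y)\le1-e^Ty'=1-(1+\sqrt{n/M})^{-2}\le2\sqrt{n/M}.\qquad□$$

**Remarks 2.3** (i) Lemmas 2.1 and 2.2 give the bound $2/((q-1)\sqrt d)$ mentioned in §1.

(ii) Some $S$ with $|S|\le\binom n2$ always has $v(C,S)=v(C,\mathcal B)$. Indeed, if the off-diagonal entries of $G(y)$ are fixed at optimal values, then $f(y)$ equals a constant plus $(q-1)e^Ty$. It remains to take a basic optimal solution of a linear program with $\binom n2$ equations.

## 3 The upper bound

In this section $d$ exceeds a threshold depending only on $q$. Constants in $O(\cdot)$ depend only on $q$ throughout the paper. Put
$$\kappa:=1-\tfrac1q,\quad \rho:=d^{-1/(8q)},\quad m:=dn,\quad M:=\lceil m/\rho^2\rceil,\quad p:=m/M,\quad \mu:=\sqrt{\kappa d}.$$
Then $\rho$ is small, and
$$\mu\ge\rho^{-3}\ge2q^2,\qquad M\le2m/\rho^2,\qquad \mu n=\kappa m/\mu.\tag{3.1}$$
By Lemma 2.2, we may start at negligible cost from vectors $b_1,\dots,b_M\in\mathcal B$ of equal weight, which we scale to $p$. We want to replace these weights by a vector $x\in[0,1]^M$ with $e^Tx\le m$ and few fractional coordinates.

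We begin by splitting each $b_t$ into parts. Let $\deg(i)$ be the number of $t$ with $i\in\operatorname{supp}b_t$, and let $\deg(i,j)$ be the number with $i,j\in\operatorname{supp}b_t$. Call a pair $i\ne j$ *heavy* if
$$\deg(i,j)>\rho^8\max\{\deg(i),\deg(j)\}.$$
The heavy pairs inside $\operatorname{supp}b_t$ form a graph on this support. Restricting $b_t$ to a connected component, and filling up with zeros, gives a *part* of $b_t$. Let $\mathcal P_t$ be the set of these parts, so that $b_t=\sum_{a\in\mathcal P_t}a$, and let $\mathcal P:=\bigcup_t\mathcal P_t$.

For $R\in\mathcal S^n$, let $c_t(R)$ be the sum of $|R_{ij}|$ over the ordered pairs $(i,j)$ lying in different parts of $b_t$. The next lemma says that there are few parts, and that different parts of the same inequality rarely interact.

**Lemma 3.1** (a) $|\mathcal P|=O(\rho^8m)$.

(b) *If $R\in\mathcal S^n$ and $\rho R^2\preceq X$ for some $X\in\mathcal E$, then $|R_{ij}|\le\rho^{-1/2}$ for all $i,j$, and $\sum_tc_t(R)^2\le2q^3\rho^7M$.*

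**Proof.** (a) Since $\sum_{j\ne i}\deg(i,j)=(q-1)\deg(i)$, each index belongs to at most $q\rho^{-8}$ heavy pairs. The support of a part can be listed so that each index after the first forms a heavy pair with an earlier one. Allowing for sizes and signs,
$$|\mathcal P|\le q2^q\,n\,(q^2\rho^{-8})^{q-1}=O(\rho^8dn).$$

(b) The diagonal entries of $\rho R^2\preceq X$ give $\sum_jR_{ij}^2\le1/\rho$ for each $i$. A pair that meets two parts of $b_t$ is not heavy. Hence, by Cauchy–Schwarz,
$$\sum_tc_t(R)^2\le q^2\rho^8\sum_{i,j}[\deg(i)+\deg(j)]R_{ij}^2\le2q^2\rho^7\sum_i\deg(i)=2q^3\rho^7M.\qquad□$$

For $a\in\mathcal P$, let $\bar b_a$ be the average of $b_t$ over all $t$ with $a\in\mathcal P_t$. Define the linear maps
$$\mathcal V_t(R):=\sum_{a\in\mathcal P_t}(a^TRa)\,(b_t-\bar b_a)(b_t-\bar b_a)^T.\tag{3.2}$$
They preserve positive semidefiniteness. To obtain differentiability we replace $\sigma$ by
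$$\tilde\sigma(H):=\max_{X\in\mathcal E}\{\langle H,X\rangle+1-\|X\|_F^2/n^2\}.$$
Then $\sigma\le\tilde\sigma\le\sigma+1$. The maximizer is unique and is the gradient of $\tilde\sigma$ at $H$. Our potential is given by
$$H(x,R):=\sum_t(x_t-p)b_tb_t^T+\mu R^{-1}+\frac1\mu\sum_tx_t(1-x_t)\mathcal V_t(R),$$
$$\Phi(x,R):=\tilde\sigma(H(x,R))+m-e^Tx+\rho\mu\operatorname{tr}R+\frac\rho\mu\sum_tx_t(1-x_t),$$
for $x\in[0,1]^M$ with $e^Tx\le m$, and $R\succ0$. By monotonicity of $\sigma$,
$$\ell\Big(\sum_t(x_t-p)e_{b_t}\Big)\le\Phi(x,R).\tag{3.3}$$
Also, $\Phi$ is bounded below by $\mu\operatorname{tr}R^{-1}+\rho\mu\operatorname{tr}R$ minus a constant, so it attains its minimum.

We first estimate this minimum. The factor $\kappa$ arises here, because $b_t$ has at most $q$ parts.

**Lemma 3.2** $\min\Phi\le(2+O(\rho))\mu n$.

**Proof.** For $x\in[0,p]^M$ we have $x_t(1-x_t)\le p$. Therefore $\Phi(x,R)\le1+\max_{X\in\mathcal E}\Psi(x,R;X)$, where
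$$\Psi:=\sum_t(x_t-p)(b_t^TXb_t-1)+\mu\langle X,R^{-1}\rangle+\frac p\mu\sum_t\langle X,\mathcal V_t(R)\rangle+\rho\mu\operatorname{tr}R+\frac{\rho m}\mu .$$
This function is continuous, convex in $(x,R)$ and affine in $X$, and $\mathcal E$ is compact. By the minimax theorem [18], it suffices to bound the infimum of $\Psi$ over $x\in[0,p]^M$ and $R\succ0$ for each fixed $X\in\mathcal E$.

Let $s_t:=b_t^TXb_t\in[0,q^2]$. Choose $x_t=0$ if $s_t>1$, and $x_t=p$ otherwise. The first sum in $\Psi$ becomes $-p\sum_t(s_t-1)_+$. Next, let
$$R:=X(I+\rho X)^{-1}.$$
Then $0\preceq R\preceq X$ and $\rho R^2\preceq X$. In particular, $\operatorname{tr}R\le n$ and $|R_{ij}|\le1$. As $R$ may be singular, we evaluate $\Psi$ at $R+\epsilon I$ and let $\epsilon\downarrow0$. We have $\langle X,(R+\epsilon I)^{-1}\rangle\le(1+\rho)n$ for all $\epsilon>0$, and the other terms are continuous in $\epsilon$.

It remains to bound the sum involving $\mathcal V_t$. Write $r_a:=a^TRa\ge0$, $c_t:=c_t(R)$ and $\|u\|_X^2:=u^TXu$. Then
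$$\sum_t\langle X,\mathcal V_t(R)\rangle=\sum_{a\in\mathcal P}r_a\sum_{t:\,a\in\mathcal P_t}\|b_t-\bar b_a\|_X^2 .$$
An average minimizes the sum of squared distances, so replacing $\bar b_a$ by $(I+\rho X)^{-1}a$ cannot decrease this expression. For $a\in\mathcal P_t$,
$$\begin{aligned}
\|b_t-(I+\rho X)^{-1}a\|_X^2&\le s_t-2b_t^TRa+r_a &&[X(I+\rho X)^{-2}\preceq R]\\
&\le s_t-r_a+c_t &&[2b_t^TRa\ge2r_a-c_t].
\end{aligned}$$

Fix $t$ and let $r:=\sum_{a\in\mathcal P_t}r_a$. Then $r\le q^2$ and $r\le b_t^TRb_t+c_t\le s_t+c_t$. It follows that
$$\begin{aligned}
\sum_{a\in\mathcal P_t}r_a(s_t-r_a+c_t)&\le rs_t-r^2/q+q^2c_t &&[|\mathcal P_t|\le q]\\
&\le\kappa s_t^2+(1-\tfrac2q)s_t(r-s_t)+q^2c_t &&[\text{tangent at }r=s_t]\\
&\le\kappa s_t^2+2q^2c_t\\
&\le\kappa+2q^2(s_t-1)_++2q^2c_t &&[s_t\le q^2].
\end{aligned}$$
Since $\mu\ge2q^2$, the terms $(s_t-1)_+$ are absorbed by the first sum in $\Psi$. Lemma 3.1(b) and Cauchy–Schwarz give $p\sum_tc_t=O(\rho m)$. Altogether,
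$$\inf\Psi\le(1+2\rho)\mu n+(\kappa+O(\rho))\,m/\mu .$$
The claim follows from (3.1) and $1\le\rho\mu n$. □

Next we show that a minimizer is nearly integral. Informally, a change of $x$ can be absorbed to first order by $\mu R^{-1}$. The concavity of $x_t(1-x_t)$ pays for the resulting second order cost. With many fractional coordinates, some direction would therefore decrease $\Phi$.

**Lemma 3.3** *If $(x,R)$ minimizes $\Phi$, then $x$ has $O(\rho m)$ coordinates in $(0,1)$.*

**Proof.** Let $X:=\nabla\tilde\sigma(H(x,R))\in\mathcal E$. Stationarity with respect to $R$ means
$$\mu\langle R^{-1}XR^{-1},E\rangle=\frac1\mu\sum_tx_t(1-x_t)\langle X,\mathcal V_t(E)\rangle+\rho\mu\operatorname{tr}E\qquad\forall E\in\mathcal S^n.\tag{3.4}$$
Taking $E\succeq0$ shows that $R^{-1}XR^{-1}\succeq\rho I$, i.e., $\rho R^2\preceq X$. By Lemma 3.1(b), at most $2q^3\rho^3M=O(\rho m)$ indices have $c_t(R)>\rho^2$. So it suffices to bound the size of
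$$F:=\{t:0<x_t<1,\ c_t(R)\le\rho^2\}.$$

For $\xi\in\mathbb R^F$, extended by zeros, put
$$N:=\sum_t\xi_t\Big[b_tb_t^T+\frac{1-2x_t}\mu\,\mathcal V_t(R)\Big].$$
Impose on $\xi$ the $2|\mathcal P|+1$ linear conditions
$$e^T\xi=0,\qquad \sum_{t:\,a\in\mathcal P_t}\xi_t=0,\qquad a^TRNRa=0\qquad(a\in\mathcal P).\tag{3.5}$$
For small $|\tau|$, the pair $x(\tau):=x+\tau\xi$, $R(\tau):=(R^{-1}-\tau N/\mu)^{-1}$ is feasible. With $E:=RNRNR$,
$$R(\tau)=R+\frac\tau\mu RNR+\frac{\tau^2}{\mu^2}E+o(\tau^2).$$
The last conditions in (3.5) give $\mathcal V_t(RNR)=0$ for all $t$. By the definition of $N$, the remaining first order terms of $H$ cancel, and we obtain
$$H(x(\tau),R(\tau))=H(x,R)+\tau^2\Big[\frac1{\mu^3}\sum_tx_t(1-x_t)\mathcal V_t(E)-\frac1\mu\sum_t\xi_t^2\mathcal V_t(R)\Big]+o(\tau^2).$$
Hence $\Phi(x(\tau),R(\tau))$ has a second order expansion at $0$. Put $\Delta_t:=\langle X,\mathcal V_t(R)\rangle+\rho$. The coefficient of $\tau^2$ is
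$$\frac1{\mu^2}\Big[\frac1\mu\sum_tx_t(1-x_t)\langle X,\mathcal V_t(E)\rangle+\rho\mu\operatorname{tr}E\Big]-\frac1\mu\sum_t\Delta_t\xi_t^2 .$$
It is nonnegative by minimality, and by (3.4) the bracket equals $\mu\langle X,NRN\rangle$. In terms of the Euclidean seminorm $\|B\|_*:=\|R^{1/2}BX^{1/2}\|_F$ on $\mathbb R^{n\times n}$, we have shown that
$$\|N\|_*^2\ge\sum_t\Delta_t\xi_t^2\qquad\text{whenever (3.5) holds.}\tag{3.6}$$

The middle conditions in (3.5) allow us to write $N=\sum_t\xi_tN_t$ with
$$N_t:=B_t+\frac{1-2x_t}\mu\,\mathcal V_t(R),\qquad B_t:=\sum_{a\in\mathcal P_t}a\,(b_t-\bar b_a)^T.$$
We estimate $N_t$ for $t\in F$, using $\|b_t-\bar b_a\|_1\le2q$, $|X_{ij}|\le1$ and $|R_{ij}|\le\rho^{-1/2}$. From (3.2),
$$\langle X,\mathcal V_t(R)\rangle=O(\rho^{-1/2}),\qquad\|\mathcal V_t(R)\|_*=O(\rho^{-3/4}).$$
Separating equal from distinct parts gives
$$\|B_t\|_*^2=\sum_{a,a'\in\mathcal P_t}(a^TRa')\,(b_t-\bar b_a)^TX(b_t-\bar b_{a'})\le\langle X,\mathcal V_t(R)\rangle+4q^2\rho^2 .$$
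Since $\mu\ge\rho^{-3}$, these bounds yield $\|N_t\|_*^2\le\langle X,\mathcal V_t(R)\rangle+O(\rho^2)$. For small $\rho$ we also have $\Delta_t\le1/(2\rho)$, and therefore
$$\|N_t\|_*^2\le\Delta_t-\rho/2\le(1-\rho^2)\Delta_t.\tag{3.7}$$

Consider the Gram matrix of the $N_t/\sqrt{\Delta_t}$, $t\in F$, with respect to this seminorm. It is positive semidefinite. By (3.6), at least $|F|-2|\mathcal P|-1$ of its eigenvalues are at least $1$. By (3.7), its trace is at most $(1-\rho^2)|F|$. Hence
$$|F|\le(2|\mathcal P|+1)/\rho^2=O(\rho^6m)$$
by Lemma 3.1(a). □

Combining the lemmas gives the upper bound. It holds within any pool $T$ of candidates, for instance those returned by a separation routine.

**Theorem 3.4** *Let $d\ge d_0(q)$. For all $n$, $C\in\mathcal S^n$ and $T\subset\mathcal B$ there is $S\subset T$ with $|S|\le dn$ and*
$$v(C,S)-v(C,T)\le\frac{2+O(d^{-1/(8q)})}{\sqrt{q(q-1)d}}\;[v(C,T)-\operatorname{tr}C].$$

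**Proof.** Let $y\ge0$ and $e^Ty=1$. Lemma 2.2 provides $b_1,\dots,b_M$ and $y'=\lambda p\sum_te_{b_t}$ with $0<\lambda\le1/m$ and $\ell(y'-y)\le2\rho/\sqrt d$. Let $(x,R)$ minimize the corresponding potential, and put $y'':=\lambda\sum_tx_te_{b_t}$. By sublinearity, (3.3) and Lemma 3.2,
$$\ell(y''-y)\le(2+O(\rho))\frac{\mu n}m+\frac{2\rho}{\sqrt d}=(2+O(\rho))\sqrt{\kappa/d}.$$
At most $m$ coordinates of $x$ equal $1$, so Lemma 3.3 gives $|\operatorname{supp}y''|\le(1+O(\rho))dn$.

Now run this argument with $(1-c\rho)d$ in place of $d$, where $c=c(q)$ is large enough. The support then has size at most $dn$, and the estimate for $\ell$ keeps its form. Lemma 2.1 completes the proof, because $\sqrt\kappa/(q-1)=1/\sqrt{q(q-1)}$. □

**Remark 3.5** The passage from $y$ to $y''$ uses neither $C$ nor the optimality of $y$. So the multipliers at any iterate of the method of [9] can be thinned to at most $dn$ nonzero entries, with an increase in $f$ of at most $(2+O(\rho))\sqrt{\kappa/d}\;e^Ty$.

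## 4 Lower bounds

Our examples are unweighted graphs with a nonempty family $\mathcal L$ of $q$-cliques that covers all edges equally often. We identify cliques with their incidence vectors and write $\operatorname{ave}(X)$ for the average of $b^TXb$ over $b\in\mathcal L$.

**Lemma 4.1** *For the cost matrix $C$ of such a graph, every $X$ feasible in (1.1) satisfies $\gamma(C,S)\ge(1-\operatorname{ave}(X))/(q-1)$.*

**Proof.** On $\mathcal E$ we have $\langle C,X\rangle-\operatorname{tr}C=-\frac14\langle A,X\rangle=c\,(q-\operatorname{ave}(X))$ for a constant $c>0$. Thus $v(C,\mathcal B)-\operatorname{tr}C\le c(q-1)$, whereas $v(C,S)-\operatorname{tr}C\ge c\,(q-\operatorname{ave}(X))$. □

So we must satisfy the selected inequalities while violating the average one. We use matrices of the form
$$X_{ij}=\alpha_i\alpha_jK_{ij}+\beta_i\beta_jW_{ij},\qquad K,W\in\mathcal E,\quad \alpha_i,\beta_i\ge0,\quad\alpha_i^2+\beta_i^2=1,\tag{4.1}$$
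which belong to $\mathcal E$. They will be close to $X^0:=\kappa K+\frac1qI$, for which
$$b^TX^0b=1+\kappa\,b^TKb\qquad\forall b\in\mathcal B.\tag{4.2}$$
The matrix $K$ is chosen so that $b^TKb$ vanishes exactly on $\mathcal L$. The matrix $W$ correlates the nodes of the selected cliques.

### 4.1 Hamming graphs

The Hamming graph $H(L,q)$ has the $n=q^L$ nodes $i\in\{1,\dots,q\}^L$. Two nodes are adjacent if they differ in exactly one position. A *line* in direction $r$ is a set of $q$ nodes that agree outside position $r$. Each edge lies in exactly one line, and we let $\mathcal L$ be the set of lines.

**Theorem 4.2** *Let $d\ge d_0(q)$ and $L\ge d^2$, and let $C$ be the cost matrix of $H(L,q)$. Every $S\subset\mathcal B$ with $|S|\le dn$ has*
$$\gamma(C,S)\ge\frac{2-O(d^{-1/4})}{\sqrt{q(q-1)d}}.$$

**Proof.** Let $K_{ij}:=(-1/(q-1))^{\operatorname{dist}(i,j)}$. This matrix is a Kronecker power of $(qI-ee^T)/(q-1)$, so $K\in\mathcal E$. For $b\in\mathcal B$, summing over ordered pairs in its support,
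$$b^TKb=\sum_{i\ne j}\Big[\frac1{q-1}+b_ib_jK_{ij}\Big].$$
A bracket is zero if $i,j$ are adjacent and $b_i=b_j$. Otherwise it is at least $(q-2)/(q-1)^2$. Pairwise adjacent nodes lie on a common line, so
$$b^TKb=0\quad(b\in\mathcal L),\qquad b^TKb\ge\frac{q-2}{(q-1)^2}\quad(b\in\mathcal B\setminus\mathcal L).\tag{4.3}$$

We next construct $W$. Write $i\sim j$ if $i\ne j$ lie on a line belonging to $S$. Let $D_i$ be the number of $j$ with $j\sim i$. The average of the $D_i$ is at most $D:=q(q-1)d$. Put
$$\eta:=d^{-1/4},\qquad\theta_i:=\sqrt{\frac{1-\eta}{D_i+\eta D}}\ \le\ \theta:=(\eta D)^{-1/2}=O(d^{-3/8}).$$
By Jensen's inequality, the average of the $\theta_i$ is at least $(1-\eta)/\sqrt D$.

Consider the random walk that moves from $i$ to each $j\sim i$ with probability $\theta_i^2$, and otherwise stops. At each node it stops with probability at least $\eta$, so its expected number of visits is at most $1/\eta$. Let $\pi_i$ be the distribution of its last node when started at $i$. Let $w_i:=\sqrt{\pi_i}$ componentwise, and put $W_{ij}:=w_i^Tw_j\ge0$. Then $W\in\mathcal E$.

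If $i\sim j$, conditioning on the first move gives $\pi_i\ge\theta_i^2\pi_j$. Thus $w_i-\theta_iw_j$ and $w_j-\theta_jw_i$ are nonnegative vectors. Their inner product is nonnegative, which means
$$W_{ij}\ge\frac{\theta_i+\theta_j}{1+\theta_i\theta_j}\qquad\text{if }i\sim j.\tag{4.4}$$

For upper bounds, let $h_r(i)$ be the probability that the last node differs from $i$ in position $r$. This event requires a move in direction $r$, and at each visit such a move has probability at most $(q-1)\theta^2$. Hence
$$h_r(i)\le(q-1)\theta^2/\eta=O(d^{-1/2}),\qquad\sum_rh_r(i)\le1/\eta.\tag{4.5}$$
Suppose $i_r\ne j_r$. Split the sum defining $W_{ij}$ according to whether the last node agrees with $i$ in position $r$. Cauchy–Schwarz on each piece gives
$$W_{ij}\le\sqrt{h_r(i)}+\sqrt{h_r(j)}.\tag{4.6}$$

Now define $X$ by (4.1) with
$$\beta_i^2:=\tfrac1q\big[1-2(q-1)\theta_i+6q^2\theta^2\big],$$
which lies in $(0,1)$ for large $d$. We check that $X$ is feasible. By (4.5) and (4.6), all entries of $X-X^0$ are $O(d^{-1/4})$. So for large $d$, (4.2) and (4.3) show that $X$ satisfies every inequality of $\mathcal B\setminus\mathcal L$. For a line $b\in S$, use $\beta_i\beta_j\ge(1-2q\theta)/q$ and (4.4). Summing over the nodes of the line,
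$$\begin{aligned}
b^TXb&\ge\sum_i\beta_i^2+\frac{1-3q\theta}q\sum_{i\ne j}(\theta_i+\theta_j)\\
&=1+6q^2\theta^2-6(q-1)\theta\sum_i\theta_i\ \ge\ 1 .
\end{aligned}$$

Finally we average over all lines. There are three contributions.

- On a line, $K$ annihilates constant vectors, and the $\alpha_i$ differ by $O(\theta)$. So the first term of (4.1) contributes $O(\theta^2)$.
- Every node lies on $L$ lines. So the diagonal of the second term contributes at most $1-2(q-1)(1-\eta)/\sqrt D+6q^2\theta^2$.
- By (4.5), the average of $\sqrt{h_r(i)}$ over $r$ is at most $(\eta L)^{-1/2}\le d^{-7/8}$. So by (4.6), the off-diagonal entries of the second term contribute $O(d^{-7/8})$.

Thus $\operatorname{ave}(X)\le1-2(q-1)/\sqrt D+O(d^{-3/4})$, and Lemma 4.1 applies. □

Theorems 3.4 and 4.2 answer the question of §1.

**Theorem 4.3** *For every fixed odd $q\ge3$, as $d\to\infty$,*
$$\gamma_q(d)=\frac{2+O(d^{-1/(8q)})}{\sqrt{q(q-1)d}}.$$
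*The same holds if the supremum in (1.2) is restricted to unweighted graphs.*

### 4.2 Complete multipartite graphs

If we give up the constant, much smaller graphs suffice.

**Theorem 4.4** *Let $q$ divide $n$, let $1\le d\le n/(16q^2)$, and let $C$ be the cost matrix of the complete $q$-partite graph with equal classes $V_1,\dots,V_q$. Every $S\subset\mathcal B$ with $|S|\le dn$ has $\gamma(C,S)\ge1/(8q^4\sqrt d)$.*

**Proof.** Let $\mathcal L$ consist of the cliques with one node in each class. Put $K_{ij}=1$ within classes and $K_{ij}=-1/(q-1)$ between classes, so that $K\in\mathcal E$. If $z_r$ is the sum of the entries of $b\in\mathcal B$ on $V_r$, then
$$b^TKb=\frac1{q-1}\sum_{r<s}(z_r-z_s)^2.$$
This is at least $1$ unless all $z_r$ are equal. Since $\sum_rz_r$ is odd, they are all equal only for $b\in\mathcal L$.

For $i\in V_1$, let $\Gamma_i$ be the set of nodes of $V_2$ that share a clique of $S\cap\mathcal L$ with $i$. The average size of $\Gamma_i$ is at most $qd$. Hence $U:=\{i\in V_1:|\Gamma_i|\le2qd\}$ contains at least half of $V_1$. Let $\theta:=1/(2q\sqrt{2qd})$. For $i\in U$ put
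$$w_i:=\sqrt{1-\theta^2|\Gamma_i|}\;e_i+\theta\sum_{j\in\Gamma_i}e_j,\qquad\beta_i^2:=\frac{1-\theta}q .$$
For all other nodes put $w_i:=e_i$ and $\beta_i^2:=1/q$. Define $X$ by (4.1) with $W_{ij}:=w_i^Tw_j$.

For $i\ne j$ we have $0\le W_{ij}\le1/(2q)$ and $|\alpha_i\alpha_j-\kappa|\le\theta/q$. Thus $|X_{ij}-X^0_{ij}|\le1/q^2$. By (4.2), every $b\in\mathcal B\setminus\mathcal L$ has $b^TXb\ge1+\kappa-q(q-1)/q^2=1$.

A clique of $\mathcal L$ that avoids $U$ has $b^TXb=1$. A clique through $i\in U$ and $j\in V_2$ has
$$b^TXb=1-\frac\theta q+(\alpha_i-\sqrt\kappa)^2+\begin{cases}2\theta\sqrt{1-\theta}/q&\text{if }j\in\Gamma_i,\\0&\text{otherwise.}\end{cases}$$
This is at least $1$ if $j\in\Gamma_i$, so $X$ is feasible. Moreover, $(\alpha_i-\sqrt\kappa)^2\le\theta/(4q)$ and $|\Gamma_i|\le|V_2|/8$. The average over the cliques through $i$ is therefore at most $1-\theta/(2q)$. Hence $\operatorname{ave}(X)\le1-\theta/(4q)$, and Lemma 4.1 gives the claim. □

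**Remarks 4.5** (i) Let $n\ge16q^2$ be divisible by $q$, and let $0<\varepsilon\le1/(16q^4)$. Apply Theorem 4.4 with $d=\min\{(16q^4\varepsilon)^{-2},\,n/(16q^2)\}$, and compare with Remarks 2.3. The worst-case number of inequalities needed for relative gap $\varepsilon$ is then $\Theta(\min\{n/\varepsilon^2,n^2\})$, with constants depending only on $q$.

(ii) For nonnegative edge weights, $v(C,\mathcal B)\le2\operatorname{tr}C$. So a relative gap of $\varepsilon$ implies $v(C,S)\le(1+\varepsilon/2)\,v(C,\mathcal B)$. We do not determine the sharp constant for this plain ratio.

## 5 A cutting plane algorithm

The proof of Theorem 3.4 starts from optimal multipliers of the full relaxation. We now show that the optimal order can be reached without them, by adding most violated inequalities. Separation takes place at an interior point, in line with the advice of [9, 10] to add inequalities before the current relaxation has been solved to optimality. The analysis combines the Bregman projection argument used for totally corrective boosting [21] with a recursion familiar from null steps of bundle methods [11].

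**Algorithm 5.1**

Input: a nondiagonal $C\in\mathcal S^n$ and $\varepsilon>0$.

*Step 0 (Initialization).* Set $k=0$, $S=\emptyset$, $\delta=(q-1)\varepsilon/2$ and $\nu=\varepsilon\kappa\,[v(C,\emptyset)-\operatorname{tr}C]/(2n)$.

*Step 1 (Centering).* Let $X^k$ be the exact maximizer of $\phi(X):=\langle C,X\rangle+\nu\log\det X$ over the feasible set of (1.1).

*Step 2 (Separation).* Find $b\in\mathcal B$ minimizing $b^TX^kb$, and set $\delta_k=(1-b^TX^kb)_+$. If $\delta_k\le\delta$, stop.

*Step 3 (Update).* Add $b$ to $S$, replace $k$ by $k+1$, and return to Step 1.

**Theorem 5.2** *Algorithm 5.1 stops with $\gamma(C,S)\le\varepsilon$ and*
$$|S|\le\frac{16q}{(q-1)^3}\,\frac n{\varepsilon^2}+1.$$

**Proof.** After subtracting a multiple of $I$ from $C$, we may assume $\operatorname{tr}C=0$. Let $s:=v(C,\mathcal B)$, $s_0:=v(C,\emptyset)$ and $Y:=s/(q-1)$. Let $\phi^*$ be the maximum of $\phi$ over the full relaxation. Since $\phi(I)=0$ and $\det X\le1$ on $\mathcal E$, we have $0\le\phi^*\le s$.

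Suppose $X\in\mathcal E$ violates no inequality by more than $\zeta\ge0$. Then $((q-1)X+\zeta I)/(q-1+\zeta)$ satisfies all of them. By linearity and concavity, respectively,
$$\langle C,X\rangle\le s+\zeta Y,\qquad\phi(X)\le\phi^*+\zeta Y.\tag{5.1}$$
Taking $\zeta=1$ shows that $\kappa s_0\le s\le s_0$.

Optimality in Step 1 gives, for every $X$ feasible for the current $S$,
$$\langle C+\nu(X^k)^{-1},X-X^k\rangle\le0.\tag{5.2}$$
Hence $v(C,S)\le\langle C,X^k\rangle+\nu n$. On termination, (5.1) yields $v(C,S)\le s+\delta Y+\nu n\le(1+\varepsilon)s$.

It remains to count the iterations. Let $g_k:=\phi(X^k)-\phi^*$, so that $0\le g_k\le\delta_kY$ by (5.1). Suppose iteration $k$ adds $b$, and let $\lambda_i>0$ be the eigenvalues of $(X^k)^{-1}X^{k+1}$. The largest is at least $b^TX^{k+1}b/b^TX^kb\ge1/(1-\delta_k)$. Using (5.2) with $X=X^{k+1}$,
$$g_k-g_{k+1}\ge\nu\sum_i(\lambda_i-1-\log\lambda_i)\ge\nu\Big[\frac{\delta_k}{1-\delta_k}+\log(1-\delta_k)\Big]\ge\frac{\nu\delta_k^2}2 .$$

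If $g_{k+1}>0$, this implies $1/g_{k+1}-1/g_k\ge\nu/(2Y^2)$. So at most $2Y/(\nu\delta)+1$ iterations have $g_k>\delta Y$. Each later iteration that adds an inequality decreases $g_k$ by more than $\nu\delta^2/2$, so there are at most $2Y/(\nu\delta)$ of these. Thus $|S|\le4Y/(\nu\delta)+1$. Inserting $\nu$ and $\delta$ and using $s\le s_0$ completes the proof. □

For triangles the bound is $6n/\varepsilon^2+1$. By Theorem 4.3, as $\varepsilon\to0$, no selection rule can improve the coefficient of $n$ by more than a factor of $9+o(1)$ in the worst case.

## References

[1] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 234:419–487, 2023.

[2] F. Barahona and A. R. Mahjoub. On the cut polytope. *Math. Programming*, 36:157–173, 1986.

[3] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41(6):1704–1721, 2012.

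[4] K. Charbonneau, H. Hu, and R. Sotirov. Box-cone representations of bound-factor RLT constraints in semidefinite relaxations. arXiv:2610.41051, 2026.

[5] A. Chen, J. Shi, and L. Trevisan. Cut sparsification of the clique beyond the Ramanujan bound: a separation of cut versus spectral sparsification. In *Proc. SODA*, 2022.

[6] M. K. de Carli Silva, N. J. A. Harvey, and C. M. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 12(1), 2016.

[7] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42:1115–1145, 1995.

[8] O. Günlük, P. Jünger, J. Linderoth, A. Lodi, and J. Luedtke. Sparse cuts for the positive semidefinite cone. arXiv:2603.09864, 2026.

[9] C. Helmberg and K. C. Kiwiel. A spectral bundle method with bounds. *Math. Programming*, 93:173–194, 2002.

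[10] C. Helmberg and F. Rendl. Solving quadratic (0,1)-problems by semidefinite programs and cutting planes. *Math. Programming*, 82:291–315, 1998.

[11] K. C. Kiwiel. Efficiency of proximal bundle methods. *J. Optim. Theory Appl.*, 104:589–603, 2000.

[12] L. C. Lau, R. Wang, and H. Zhou. Spectral sparsification by deterministic discrepancy walk. In *Proc. SOSA*, 2025.

[13] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 121:453–486, 1999.

[14] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182:327–350, 2015.

[15] A. Nilli. On the second eigenvalue of a graph. *Discrete Math.*, 91:207–210, 1991.

[16] L. Pesenti and A. Vladu. Discrepancy minimization via regularization. In *Proc. SODA*, 2023.

[17] F. Rendl, G. Rinaldi, and A. Wiegele. Solving max-cut to optimality by intersecting semidefinite and polyhedral relaxations. *Math. Programming*, 121:307–335, 2010.

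[18] M. Sion. On general minimax theorems. *Pacific J. Math.*, 8:171–176, 1958.

[19] N. Srivastava and L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. In *Proc. SODA*, 2018.

[20] R. Wang, L. C. Lau, and H. Zhou. Derandomizing matrix concentration inequalities from free probability. Preprint, 2026.

[21] M. K. Warmuth, J. Liao, and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. In *Proc. ICML*, 2006.

## A Notation

| Symbol | Meaning |
|---|---|
| $q$, $\kappa$ | odd clique size, and $\kappa=1-1/q$ |
| $\mathcal E$, $\sigma$ | positive semidefinite matrices with unit diagonal, and their support function |
| $\mathcal B$, $S$ | all clique inequalities of size $q$, and a selection of them |
| $v(C,S)$ | bound (1.1) |
| $\gamma(C,S)$, $\gamma_q(d)$ | relative gap, and its worst case for the best $dn$ inequalities |
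| $G(y)$, $f(y)$ | $\sum_by_bbb^T$, and the dual function |
| $\ell(y'-y)$ | upper bound on $f(y')-f(y)$, independent of $C$ |
| $\mathcal P_t$, $\mathcal P$ | parts of $b_t$, and all parts |
| $c_t(R)$ | sum of the absolute entries of $R$ between different parts of $b_t$ |
| $\mathcal V_t$, $\Phi$ | the maps (3.2), and the potential of §3 |
| $\mathcal L$, $\operatorname{ave}(X)$ | cliques covering a graph uniformly, and the average of $b^TXb$ over them |
| $(t)_+$ | $\max\{t,0\}$ |
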